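# Total Unimodularity and Single-Peakedness: A Structure Theorem and a Dynamic Programming Lower Bound for Multi-Winner Elections

Claude

*Autonomous unpublished manuscript*

## Abstract

Peters (2018) showed that Proportional Approval Voting (PAV) and related OWA-based rules can be evaluated on single-peaked profiles by one linear program, because all its vertices are integral. We prove a converse, by determining all profiles of linear orders for which this program is integral at every committee size. They are exactly the profiles assembled, by one explicit gluing operation, from two kinds of pieces: profiles single-peaked on a circle, and profiles with essentially two voters. This settles Peters's conjecture on totally unimodular profiles. It is false as stated, and it becomes true for indecomposable profiles once voters may exchange their first two candidates.

We also show that dynamic programming, formalised as circuits of maxima and positive linear combinations, cannot replace the linear program. For PAV on single-peaked approval profiles with $m$ candidates and $k\le m/2$ seats, such circuits need $\binom mk^{\Omega(1)}$ gates. A Thiele rule with non-increasing weights has polynomial-size circuits on these profiles if and only if its weights are eventually constant. These bounds use no complexity assumption.

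## 1 Introduction

A multi-winner voting rule chooses a committee of $k$ candidates on the basis of the voters' preferences. Many rules that aim at proportional representation maximise a score. Examples are the Chamberlin–Courant rule, Proportional Approval Voting (PAV), and the OWA-based rules of Skowron, Faliszewski, and Lang (2016), which generalise both. Finding an optimal committee is typically NP-hard, so much research asks which kinds of structure in the preferences make it easy.

Two techniques dominate this literature. The first is dynamic programming. On single-peaked profiles, it handles Chamberlin–Courant (Betzler, Slinko, and Uhlmann 2013) and truncated versions of PAV (Elkind and Lackner 2015). The second is due to Peters (2018). He gave an integer program whose constraints record the top segments of the votes, and showed that it is totally unimodular for single-peaked profiles. This gave the first efficient algorithm for PAV on that domain.

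The second technique has since been taken further. Peters and Lackner (2020) adapted it to preferences single-peaked on a circle. Manurangsi and Sornat (2026) and Avramidis et al. (2026) used the same program for voter-interval approval profiles. All of these results give sufficient conditions.

Peters's paper raises two questions about the limits of these techniques. First, is single-peakedness the real reason for integrality, or one of many? He observed that two-voter profiles are also totally unimodular, and conjectured that they and the single-peaked profiles account for all examples. Second, was a new technique needed? He suggested that dynamic programming is too weak for rules in which a voter has many representatives. Lassota and Sornat (2026) likewise point to the lack of a combinatorial algorithm.

In this paper, we answer both questions.

* **Linear programming.** Call a profile of linear orders *integral* if the LP relaxation has only integral vertices, for every $k$. We define a decomposition of a profile into two smaller ones, such that the profile is integral exactly when both pieces are. An indecomposable profile is integral if and only if it is single-peaked on a circle or has essentially two voters (Theorem 11). The corrected form of Peters's conjecture follows (Theorem 12).
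* **Dynamic programming.** We model a dynamic program as a circuit that starts from arbitrary affine functions of the ballot counts and combines them by maxima and positive linear combinations. On single-peaked approval profiles, every such circuit for PAV has size at least a fixed power of the number of committees, when $k\le m/2$. Among non-increasing weight sequences, only the eventually constant ones admit polynomial size (Theorem 16).

For the first result, we attach a matroid to the profile and apply Seymour's (1980) decomposition theorem. Each vote contributes a spanning chain of triangles to this matroid, which lets us translate every case of Seymour's theorem into a statement about voters.

The second result follows the tradition of lower bounds for tropical circuits (Jerrum and Snir 1982; Jukna 2023). From there we take the idea of exchanging the partial solutions found at a gate. Korhonen (2021) used it together with graph separators for independent sets. Our circuits may also use real coefficients, including negative ones at the inputs. Hertrich and Loho (2024) bound such circuits through extension complexity, but that route is closed here because the problem has a small linear program.

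## 2 Preliminaries

**Profiles.** Let $C$ be a set of $m$ candidates. Except in Section 6, a *profile* $P$ is a non-empty list of linear orders over $C$. A *restriction* of $P$ is obtained by deleting candidates.

The set $S_{i,r}$ of the $r$ best candidates of voter $i$ is a *top segment*, and its complement is a *bottom segment*. A set is *basic* if it is a top segment, a singleton, or the complement of one of these; this includes $\emptyset$ and $C$. A set $S$ *cuts* a set $A$ if it contains some but not all of $A$. For a vector $y$, we write $y(S)=\sum_{c\in S}y_c$.

A profile is *single-peaked* if all top segments are intervals of some linear order of $C$. It is *single-peaked on a circle* if they are arcs of some circular order.

A *variant* of a ranking is obtained by any combination of three operations: reversing it, exchanging its first two candidates, and exchanging its last two. A profile is *essentially two-voter* if every vote is a variant of one of two rankings. Such a profile contains at most 16 distinct votes.

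**OWA-Based Rules.** Fix weights $1=\alpha_1\ge\alpha_2\ge\dots\ge0$, and put $f(j)=\alpha_1+\dots+\alpha_j$. Each voter has non-negative utilities that weakly decrease along her ranking. She multiplies her utility for her $\ell$-th best committee member by $\alpha_\ell$ and adds up the results.

Let $w_{i,r}\ge0$ be the drop in her utility from rank $r$ to rank $r+1$, where rank $m+1$ has utility $0$. Then the total score of a committee $W$ is $\sum_{i,r}w_{i,r}f(|W\cap S_{i,r}|)$. With $0/1$ utilities, this is the *Thiele rule* with weights $\alpha$. PAV has the harmonic weights $\alpha_\ell=1/\ell$. The relaxation of Peters's program is

$$
\begin{aligned}
\text{maximise}\quad&\sum_{i,r}\sum_{\ell\in[k]}\alpha_\ell\,w_{i,r}\,x_{i,\ell,r}&&\text{(OWA-LP)}\\
\text{subject to}\quad&y(C)=k,\\
&\sum_{\ell\in[k]}x_{i,\ell,r}\le y(S_{i,r})&&\text{for all }i,r,\\
&0\le x_{i,\ell,r}\le 1,\quad 0\le y_c\le1.
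\end{aligned}
$$

We call $P$ *integral* if, for every $k\in[m]$, all vertices of this polytope are integral. On integral profiles, all the rules above can be evaluated in polynomial time.

**Total Unimodularity.** A matrix is *totally unimodular* if all its square submatrices have determinant $0$ or $\pm1$. This property survives duplicating or negating rows, and adding zero or unit rows and columns. A polytope defined by such a matrix and integral right-hand sides has integral vertices (see Schrijver 1986). We call $P$ *totally unimodular* if the incidence matrix of its top segments is.

**Theorem 1** (Ghouila-Houri 1962). *A matrix is totally unimodular if and only if every set of its columns can be given signs so that their signed sum has all entries in $\{0,\pm1\}$.*

**Matroids.** We follow Oxley (2011). A matroid is *regular* if it is represented by a totally unimodular matrix. It is *graphic* if its circuits are the cycles of a graph, and *cographic* if they are the minimal edge cuts of a graph. In both cases the graph can be taken to be connected. A *triangle* is a circuit with three elements. The ten-element matroid $R_{10}$ has no triangle.

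For a partition $(E_1,E_2)$ of the ground set $E$, put $\lambda(E_1,E_2)=\operatorname{rk}E_1+\operatorname{rk}E_2-\operatorname{rk}E$. This number is the same in a matroid and in its dual.

**Theorem 2** (Seymour 1980). *If a regular matroid is not graphic, cographic, or isomorphic to $R_{10}$, then for some $j\in\{0,1,2\}$ it has a partition with $\lambda(E_1,E_2)\le j$ and $|E_1|,|E_2|\ge2^j$.*

Call a partition *thin* if $\lambda\le2$ and neither side spans the matroid. In a simple regular matroid, the partition of Theorem 2 is thin. Indeed, regular matroids are binary, so any $2^j$ elements have rank at least $j+1$. The other side then has rank at most $\operatorname{rk}E-1$.

## 3 Integral Profiles

We begin with a combinatorial test for integrality. A *balanced signing* of $X\subseteq C$ is a vector $\chi\in\{0,\pm1\}^C$ with support $X$ such that $\chi(C)=0$ and $|\chi(S)|\le1$ for all top segments $S$. The same bound then holds for all basic sets. For $|X|$ even, the condition says that every voter's first and second candidates within $X$ have opposite signs, as do her third and fourth, and so on.

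For example, take the votes $abcd$, $acbd$ and $adbc$. The set $C$ has no balanced signing, since $b,c,d$ would all need the sign opposite to that of $a$. Correspondingly, the equations $y_a+y_b=y_a+y_c=y_a+y_d=1$ and $y(C)=2$ have the unique solution $y\equiv\frac12$.

Fix a candidate $z$. Let $M_z$ be the matrix with columns $C\setminus\{z\}$ whose rows are the incidence vectors of the basic sets that avoid $z$.

**Proposition 3.** *The following are equivalent:*

1. *$P$ is integral.*
2. *$M_z$ is totally unimodular.*
3. *Every $X\subseteq C$ of even size has a balanced signing.*

*In particular, restrictions of integral profiles are integral.*

*Proof.* (2)⇒(1). Substitute $y_z=k-y(C\setminus\{z\})$. For $z\in S$, this replaces $y(S)$ by $k-y(C\setminus S)$. The resulting constraint matrix arises from $M_z$ by operations that preserve total unimodularity.

(1)⇒(2). Suppose that $M_z$ is not totally unimodular. Since it contains all unit rows, it has $m-1$ rows forming a matrix $D$ with $|\det D|\ge2$. Then $D^{-1}$ is not integral, so there is a non-integral vector $y$ with $Dy$ integral. Replace the entries of $y$ by their fractional parts, and choose $y_z\in[0,1)$ so that $k:=y(C)$ is an integer.

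Complementing rows of $D$ where needed, we get a family $\mathcal G$ of singletons and top segments with the following property:

$$\text{the numbers } y(S),\ S\in\mathcal G,\text{ are integers, and together with } y(C)=k\text{ they determine } y.\tag{$*$}$$

Now define a face of the polytope. For each singleton $\{c\}\in\mathcal G$, require $y_c=0$. For each other set $S_{i,r}\in\mathcal G$, make its constraint tight, and set exactly $y(S_{i,r})$ of its $x$-variables to $1$. Set all remaining $x$-variables to $0$. By $(*)$, this face is a single point, and it is not integral.

(2)⇔(3). The map $X\mapsto X\setminus\{z\}$ is a bijection from the even subsets of $C$ to the sets of columns of $M_z$. The set $C\setminus\{z\}$ is a row of $M_z$. So the signings in Theorem 1 correspond to balanced signings, through $\chi_z=-\chi(C\setminus\{z\})$. ∎

This test gives a short proof of the known sufficient conditions (Peters 2018; Peters and Lackner 2020).

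**Proposition 4.** *Profiles that are single-peaked on a circle or essentially two-voter are integral.*

*Proof.* Let $|X|$ be even. In the first case, alternate the signs of the members of $X$ around the circle.

In the second case, each of the two rankings pairs off $X$: first with second, third with fourth, and so on. The union of two perfect matchings is bipartite, and a two-colouring is balanced for both rankings. Passing to variants creates no new basic sets. ∎

Integrality might seem too much to ask, since only optimal vertices matter. When every candidate is ranked first by someone, there is no difference.

**Proposition 5.** *Suppose that $\alpha$ is strictly decreasing and that every candidate is ranked first by some voter. Then the value of (OWA-LP) equals the optimal committee score for all $k$ and all utilities if and only if $P$ is integral.*

*Proof.* Integrality is clearly sufficient. If $P$ is not integral, take $y$, $k$ and $\mathcal G$ as in $(*)$. Extend $f$ linearly between integers. For a given vector $y'$, the best objective value is $\sum_{i,r}w_{i,r}f(y'(S_{i,r}))$.

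For each $S\in\mathcal G$, choose $\sigma_S$ so that $f(s)-\sigma_Ss$ has its unique maximum over $[0,k]$ at the integer $y(S)$. By $(*)$, for any constant $K$, the function

$$\sum_{S\in\mathcal G}\bigl(f(y'(S))-\sigma_S\,y'(S)\bigr)+K\,y'(C)$$

has $y$ as its unique feasible maximiser. For large $K$, its linear terms have non-negative coefficients. Every singleton is a top segment, and $f(y'_c)=y'_c$. So this function is the objective for suitable weights $w_{i,r}\ge0$, and no committee attains its maximum. ∎

## 4 Decomposable Profiles

Consider the following profile:

$$v_1:\ a\,b\,c\,d\;e\,g\,h\qquad v_2:\ d\,c\,b\,a\;h\,g\,e\qquad v_3:\ b\,c\,a\,d\;e\,g\,h.$$

It has three top segments of size two, so two voters cannot induce its top segments. It is not single-peaked either. On $\{a,e,g,h\}$, the intervals $\{a,e\}$, $\{a,h\}$ and $\{a,e,g\}$ force the axis $g,e,a,h$, on which $\{a,h,g\}$ is not an interval.

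Nevertheless, we will see that this profile is totally unimodular, and so refutes Peters's conjecture. It consists of a single-peaked profile stacked on a two-voter profile. We now describe the general form of this construction.

Two disjoint sets are *separated* if each voter ranks one of them entirely above the other. Different voters may disagree about which one comes first. A *decomposition* of $P$ is a partition $(A,B,B')$ of $C$, where $B'$ may be empty, such that

* $|A|,|B|\ge2$, and $A$ is separated from $B$; and
* $|B'|\le1$, or $A$ is also separated from $B'$.

The case $B'=\emptyset$ is familiar from group-separable preferences (Inada 1964). A profile with no decomposition is *prime*. A decomposition is *proper* if its three parts are basic.

**Proposition 6.** *Every profile that is not prime has a proper decomposition.*

*Proof.* A decomposition with empty third part is proper. Suppose there is none of this kind, and let $(A,B,B')$ be any decomposition.

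Let $|B'|=1$. For each voter, at least one of $A$ and $B$ is a top or bottom segment. If $A$ were not basic, then $B$ would be such a segment for every voter, and $(B,C\setminus B,\emptyset)$ would be a decomposition. So $A$ is basic, and by symmetry so is $B$.

Let $|B'|\ge2$. Each voter ranks $A$ first, last, or between $B$ and $B'$. If the third case never occurs, then $(A,C\setminus A,\emptyset)$ is a decomposition. If it always occurs, then $(B,C\setminus B,\emptyset)$ is one. So it occurs for some voters but not all, and all three parts are basic. ∎

Given a decomposition, choose representatives $a\in A$, $b\in B$ and, if $B'\neq\emptyset$, $b'\in B'$. Its two *pieces* are the restrictions of $P$ to

$$C_1=A\cup\{b,b'\}\qquad\text{and}\qquad C_2=\{a\}\cup B\cup B',$$

with $b'$ omitted if $B'=\emptyset$. Both have fewer candidates than $P$.

**Proposition 7.** *A profile with a proper decomposition is integral if and only if both pieces are.*

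*Proof.* Necessity follows from Proposition 3. For sufficiency, let $X\subseteq C$ have even size. Let $X_1$ consist of $X\cap A$, together with the representative of each of $B,B'$ that $X$ meets in an odd number of candidates. Let $X_2$ consist of $X\setminus A$, together with $a$ if $|X\cap A|$ is odd. Both sets have even size, so they have balanced signings $\chi_1,\chi_2$ in the two pieces.

Consider the triples

$$\bigl(\chi_1(A),\chi_1(b),\chi_1(b')\bigr)\qquad\text{and}\qquad\bigl(\chi_2(a),\chi_2(B),\chi_2(B')\bigr),$$

whose last entries are $0$ if $B'=\emptyset$. Basic sets restrict to basic sets, so all entries lie in $\{0,\pm1\}$. Each triple sums to zero, and corresponding entries have the same parity. Hence the triples agree up to sign. After negating $\chi_2$ if necessary, they are equal.

Let $\chi$ agree with $\chi_1$ on $A$ and with $\chi_2$ elsewhere. It has support $X$, and $\chi(C)=0$. Let $S$ be a top segment. If $S$ does not cut $A$, then $\chi(S)=\chi_2(S\cap C_2)$. If $S$ cuts $A$, then it cuts neither $B$ nor $B'$, so $\chi(S)=\chi_1(S\cap C_1)$. In both cases $|\chi(S)|\le1$. ∎

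## 5 Prime Profiles

It remains to find the prime integral profiles. Every profile with at most three candidates is single-peaked on a circle, so let $m\ge4$.

We define a matroid $\mathcal M(P)$. Its elements are the unordered pairs $[S]=\{S,C\setminus S\}$, where $S\ne\emptyset,C$ is basic. The element $[S]$ is represented by the incidence vector $\mathbf 1_S$ in the quotient space $\mathbb Q^C/\langle\mathbf 1_C\rangle$, which is well defined up to sign. We write $[c]$ for $[\{c\}]$, and call all other elements *interior*.

This matroid is simple and has rank $m-1$. The non-zero rows of $M_z$ represent it, so it is regular if $P$ is integral.

A vote $c_1\succ\dots\succ c_m$ with top segments $S_1,\dots,S_m$ gives the triangles

$$T_j=\{[S_{j-1}],[c_j],[S_j]\},\qquad j=2,\dots,m-1.$$

For example, the vote $abcde$ gives $\{[a],[b],[ab]\}$, $\{[ab],[c],[abc]\}$ and $\{[abc],[d],[e]\}$. In particular, $\mathcal M(P)$ is never $R_{10}$. We now interpret the other cases of Seymour's theorem.

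**Proposition 8.** *If $\mathcal M(P)$ has a thin partition, then $P$ has a decomposition.*

*Proof.* Let $(E_1,E_2)$ be thin. Let $U_i\subseteq\mathbb Q^C$ be spanned by $\mathbf 1_C$ and the vectors $\mathbf 1_S$ with $[S]\in E_i$. Since $\dim U_i=\operatorname{rk}E_i+1$, we have

$$\dim U_1,\ \dim U_2<m\qquad\text{and}\qquad\dim U_1+\dim U_2\le m+3.$$

Partition the candidates into the sets $D_i=\{c:[c]\in E_i\}$. Let $K_2$ be the projection of $U_1$ to the coordinates $D_2$, and let $K_1$ be the projection of $U_2$ to $D_1$. As $U_1$ contains the unit vectors of $D_1$, we have $\dim U_1=|D_1|+\dim K_2$, and symmetrically for $U_2$. Therefore

$$\dim K_i<|D_i|\qquad\text{and}\qquad\dim K_1+\dim K_2\le3.$$

So each $D_i$ is non-empty, and each $K_i$ contains the all-ones vector. By symmetry, assume that $\dim K_1=1$ and $\dim K_2\le2$.

Put $A=D_1$, so that $|A|\ge2$. The space $K_2$ is spanned by $0/1$ vectors. It therefore consists of the vectors that are constant on both parts of some partition $(B,B')$ of $D_2$, with $B'=\emptyset$ if $\dim K_2=1$. Since $\dim K_2<|D_2|$, we may assume that $|B|\ge2$.

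A top segment in $U_2$ does not cut $A$, and a top segment in $U_1$ cuts neither $B$ nor $B'$. So no top segment cuts both $A$ and $B$.

Suppose some voter ranks neither of $A$ and $B$ entirely above the other. Both sets have at least two members, so her shortest top segment that meets both would cut both. Hence $A$ is separated from $B$. The same argument applies to $B'$ if $|B'|\ge2$. ∎

**Proposition 9.** *If $\mathcal M(P)$ is graphic, then $P$ is single-peaked on a circle.*

*Proof.* A connected graph representing $\mathcal M(P)$ has $m$ vertices. The $m$ elements $[c]$ form a circuit, and hence a Hamiltonian cycle. The order of the edges on this cycle is a circular order of the candidates.

If $[S]$ is interior, then $\{[S]\}\cup\{[c]:c\in S\}$ is a circuit. So the edges $[c]$ with $c\in S$ form a path, which means that $S$ is an arc. Singletons and their complements are arcs too. ∎

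**Proposition 10.** *If $P$ is prime and $\mathcal M(P)$ is cographic, then $P$ is essentially two-voter.*

*Proof.* Let $G$ be a connected graph whose minimal edge cuts are the circuits of $\mathcal M(P)$. Since the matroid is simple, every vertex meets at least three non-loop edges.

We first show that every element lies in at most two triangles. A triangle $T$ is a three-edge cut with connected sides $G_1$ and $G_2$. Suppose that both sides have at least two vertices. A side that is a tree on $p\ge2$ vertices would be left by at least $3p-2(p-1)\ge4$ edges. So both sides contain cycles.

Put $E_1=E(G_1)\cup T$ and $E_2=E(G_2)$. Computing in the cycle matroid of $G$, we get

$$\lambda(E_1,E_2)\le(|V(G_1)|+2)+(|V(G_2)|-1)-(|V(G)|-1)=2.$$

A set spans the dual of the cycle matroid only if its complement is acyclic. So neither $E_1$ nor $E_2$ spans $\mathcal M(P)$, and the partition is thin. This contradicts Proposition 8. Hence every triangle is the set of non-loop edges at a single vertex. An edge has at most two ends, so it lies in at most two triangles.

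Call two triangles *adjacent* if they share an interior element. The interior elements in a voter's triangles are $[S_2],\dots,[S_{m-2}]$. The element $[S_j]$ lies in $T_j$ and $T_{j+1}$, and so in no other triangle. Thus the triangles of each voter form a whole connected component of the adjacency graph.

Fix a candidate $c$. Every voter has a triangle containing $[c]$, and there are at most two such triangles. So the voters give at most two components.

Two voters with the same component have the same interior elements. After reversing one of the votes if necessary, they have the same top segment of size two. For $2\le j\le m-2$, the top $j$ candidates of the second voter are the top $j$ or the bottom $j$ of the first. They include the common top pair, so they are the top $j$. Hence the two votes are variants of each other. ∎

Putting these results together, we obtain the structure theorem.

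**Theorem 11.** *Let $P$ be a profile of linear orders.*

1. *If $P$ is prime, then it is integral if and only if it is single-peaked on a circle or essentially two-voter.*
2. *Otherwise, $P$ has a proper decomposition, and it is integral if and only if both pieces are.*

*Consequently, $P$ is integral if and only if each of its prime restrictions is single-peaked on a circle or essentially two-voter.*

*Proof.* Let $P$ be prime and integral, with $m\ge4$. Then $\mathcal M(P)$ is simple and regular, and it is not $R_{10}$. By Proposition 8, it has no thin partition. By Theorem 2, it is graphic or cographic, so Proposition 9 or 10 applies. The converse is Proposition 4.

Part 2 is Propositions 6 and 7. The last statement follows by induction on $m$, since integrality passes to restrictions. ∎

Thus, for a prime profile with more than 16 distinct votes, integrality is equivalent to single-peakedness on a circle.

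We now return to the conjecture. Let $P^+$ be obtained from $P$ by adding a new candidate $z$ whom everybody ranks last. Apart from zero and unit rows, the matrix $M_z$ of $P^+$ is the matrix of top segments of $P$. So $P$ is totally unimodular exactly when $P^+$ is integral.

In the example of Section 4, the profile $P^+$ has the proper decomposition $(\{a,b,c,d\},\{e,g,h,z\},\emptyset)$. One piece is single-peaked and the other has two distinct votes. So that example is indeed totally unimodular.

**Theorem 12.** *A profile $P$ of linear orders is totally unimodular if and only if every restriction $Q$ for which $Q^+$ is prime satisfies one of the following:*

1. *$Q$ is single-peaked.*
2. *$Q$ has at most two distinct votes, up to exchanging the first two candidates of a vote.*

*Proof.* Suppose that $P$ is totally unimodular. Then so is $Q$, and Theorem 11 applies to $Q^+$. If $Q^+$ is single-peaked on a circle, then cutting the circle at $z$ gives (1). Otherwise $Q^+$ is essentially two-voter and has at least four candidates. Two variants that both rank $z$ last can differ only in the order of their first two candidates, which gives (2).

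For the converse, we use induction on $m$. If $P^+$ is prime, it is integral by Proposition 4. Otherwise, take a proper decomposition of $P^+$ and choose $z$ as the representative of its part. Both pieces then have the form $Q^+$ for smaller restrictions $Q$ of $P$. They are integral by induction, so $P^+$ is integral by Proposition 7. ∎

## 6 Dynamic Programming

We now turn to single-peaked approval ballots, and ask whether the linear program could have been avoided. Fix $k$ and the axis $1,\dots,m$. A profile is described by a vector $x$, where $x_I$ is the number of voters who approve exactly the interval $I$. Let $\varphi(W)$ be the vector with entries $f(|W\cap I|)$. The optimal score is

$$\mathrm{OPT}(x)=\max_{|W|=k}\langle\varphi(W),x\rangle.$$

A *DP circuit* is a sequence of gates, each of which is one of the following:

* an arbitrary affine function of $x$;
* a combination $\mu h+\mu'h'$ of earlier gates, with constants $\mu,\mu'>0$;
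* the maximum of two earlier gates.

The last gate must equal $\mathrm{OPT}(x)$ for all positive integer vectors $x$. The *size* of the circuit is its number of gates.

The gates play the role of table entries. The circuit may depend arbitrarily on $m$, $k$ and $\alpha$, and it need not work along the axis. It may not subtract one computed entry from another, or branch on a comparison.

For example, suppose that $\alpha_\ell$ is constant for $\ell>t$, where $t\ge1$. Then

$$f(j)=j-\sum_{\ell\le t}(\alpha_\ell-\alpha_{\ell+1})\max(j-\ell,0).$$

For $W=\{c_1<\dots<c_k\}$, the number $\max(|W\cap I|-\ell,0)$ counts the indices $j$ with $c_j,c_{j+\ell}\in I$. So the score is a sum of linear functions of $x$, each determined by at most $t+1$ consecutive members of $W$. A table indexed by $j$ and the last $t$ members chosen gives a circuit of size $O(km^{t+1})$. This is essentially the algorithm of Elkind and Lackner (2015). We will show that no other weights admit polynomial size.

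**Tracing a committee through a circuit.** Fix a DP circuit. Deleting the constant terms of its affine gates changes the output by a bounded amount. Since $\mathrm{OPT}$ is positively homogeneous, scaling and continuity show that the new circuit equals $\mathrm{OPT}(x)$ for all real $x\ge0$. So assume that there are no constant terms.

For each committee $W$, fix a strictly positive vector $x^W$ at which $W$ is the unique optimum. A large weight on the singletons of $W$ achieves this. Evaluate the circuit at $x^W$, and at each maximum gate select an argument that attains the maximum.

These selections turn each gate $g$ into a linear function $\langle p_g(W),x\rangle$. By induction, this function is at most $g(x)$ everywhere, with equality at $x^W$. Since $\mathrm{OPT}$ is linear near $x^W$, the output gate has $p_g(W)=\varphi(W)$.

Each gate that is not affine has two *wires*, leading to its arguments. Starting from the output, follow both wires of every combination and the selected wire of every maximum. We say that $W$ *uses* the gates and wires reached. Call $t\ge1$ a *descent* if $\alpha_t>\alpha_{t+1}$.

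**Proposition 13.** *Suppose that $W$ and $W'$ both use $g$. Let $d=p_g(W')-p_g(W)$, and write $d_c$ for its entry at the interval $\{c\}$.*

1. *If $c$ lies in both committees or in neither, then $d_c=0$.*
2. *If $I$ is an interval and $|W\cap I|=|W'\cap I|$ is a descent, then $\sum_{c\in I}d_c=0$.*

*Proof.* Replace $p_g(W)$ by $p_g(W')$, and recompute the later gates with the selections of $W$. Every gate still gets a linear function that lies below it. The output gets the vector $\varphi(W)+\mu d$, where $\mu>0$ because $W$ uses $g$. So $\langle d,x\rangle\le0$ whenever $W$ is optimal at $x\ge0$. By symmetry,

$$\langle d,x\rangle=0\quad\text{whenever both } W \text{ and } W' \text{ are optimal at } x\ge0.\tag{$**$}$$

All committees are optimal at the vector with weight $1$ on each singleton and $0$ elsewhere. By adding multiples of this vector, we see that $(**)$ also holds when $x$ has negative entries on singletons.

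For (1), put weight $1$ on $\{c\}$ if $c$ lies in both committees, and weight $-1$ if it lies in neither.

For (2), let $t$ be the descent, and take $\sigma\in[\alpha_{t+1},\alpha_t]$. Put weight $1$ on $I$, and add weight $-\sigma$ on each singleton in $I$. A committee with $j$ members in $I$ scores $f(j)-\sigma j$, which is largest at $j=t$. By $(**)$, we get $d_I=\sigma\sum_{c\in I}d_c$. This holds for two different values of $\sigma$, so the sum is zero. ∎

**A family of committees.** Fix a descent $t_1$ and an integer $N\ge2$. Choose a set $J\subseteq[k]$ of $q\ge1$ *free seats*, such that for each $j\in J$ the seats $j+1,\dots,j+t_1-1$ lie in $[k]\setminus J$.

Place $k$ consecutive blocks on the axis. Block $j$ has $N$ candidates if $j\in J$, and one candidate otherwise. Let $\mathcal W$ be the family of the $N^q$ committees that take one candidate from each block. Let $H$ be the graph on $J$ in which $i$ and $j$ are adjacent if $|i-j|$ is a descent.

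Let $\mathcal W_g\subseteq\mathcal W$ consist of the committees that use $g$. By Proposition 13(1), for $W\in\mathcal W_g$ the entry of $p_g(W)$ at $\{c\}$ depends only on whether $c\in W$. If both cases occur, let $\gamma(c)$ be the entry when $c\in W$ minus the entry when $c\notin W$.

Apply Proposition 13(2) to the union of the blocks $j,\dots,j+t_1-1$. It shows that $d$ sums to zero on each free block $j$. So if seat $j$ varies within $\mathcal W_g$, then $\gamma(c)$ has the same value for all candidates $c$ that fill it. We call this value $\gamma_g(j)$. If seat $j$ does not vary, we put $\gamma_g(j)=0$. Finally, let

$$X_g=\{j\in J:\gamma_g(j)\ne0\}\qquad\text{and}\qquad\rho=\frac{2N-1}{N^2}.$$

Informally, $X_g$ is the set of seats over which $g$ optimises. Note that $1/N\le\rho<1$.

**Proposition 14.** *If $H$ has a matching of at least $\nu$ edges between $X_g$ and $J\setminus X_g$, then $|\mathcal W_g|\le\rho^\nu N^q$.*

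*Proof.* Let $i<j$ be the ends of a matching edge, so that $\gamma_g(i)\ne\gamma_g(j)$. Suppose that $W,W'\in\mathcal W_g$ fill these seats with candidates $c_i<c'_i$ and $c_j<c'_j$, respectively.

Both committees have exactly $j-i$ members in the interval $[c'_i,c_j]$, and $j-i$ is a descent. The blocks strictly between $i$ and $j$ contribute zero to the sum of $d$ over this interval. So Proposition 13 gives $\gamma_g(i)-\gamma_g(j)=0$, a contradiction.

Hence the distinct pairs $(c_i,c_j)$ that occur in $\mathcal W_g$ have distinct differences $c_j-c_i$. At most $2N-1$ of the $N^2$ pairs can occur. Multiplying over the matching gives the bound. ∎

**Proposition 15.** *Let $0<\nu\le q/3$. Suppose that for every $X\subseteq J$ with $q/3<|X|\le2q/3$, the graph $H$ has a matching of at least $\nu$ edges between $X$ and $J\setminus X$. Then the circuit has size at least $\frac12\rho^{-\nu}$.*

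*Proof.* Call a gate or wire *rare* if at most $\rho^\nu N^q$ committees of $\mathcal W$ use it. We claim that every $W\in\mathcal W$ uses a rare wire. A circuit of size $s$ has at most $2s$ wires, so this gives $2s\rho^\nu\ge1$.

Suppose that $W$ uses no rare wire. Then it uses no rare gate either. We show by induction that $|X_g|\le q/3$ for every gate $g$ that $W$ uses.

* If $g$ is affine, then $p_g$ is constant, so $X_g=\emptyset$.
* If $g$ is a combination of $h$ and $h'$, then every committee that uses $g$ uses both of them. So $X_g\subseteq X_h\cup X_{h'}$.
* If $g$ is a maximum, suppose that $W$ uses the wire from $g$ to $h$. Let $\mathcal V$ be the set of committees in $\mathcal W$ that use this wire. We have $p_g=p_h$ on $\mathcal V$, so $\gamma_g(j)=\gamma_h(j)$ for each seat $j$ that varies in $\mathcal V$. Since $|\mathcal V|>\rho^\nu N^q\ge N^{q-\nu}$, fewer than $\nu$ free seats fail to vary. So $|X_g|\le|X_h|+\nu$.

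In each case, $|X_g|\le2q/3$. If $|X_g|>q/3$, then $g$ is rare by Proposition 14. This completes the induction.

At the output gate, however, $p_g=\varphi$. So $\gamma_g(j)=1$ for all $j\in J$, and $|X_g|=q$. This is a contradiction. ∎

**Theorem 16.** *Consider single-peaked approval profiles and non-increasing weights $\alpha$.*

1. *Let $\alpha$ be strictly decreasing, as it is for PAV. Let $k\le m/2$ and $N=\lfloor m/k\rfloor$. Then every DP circuit has size at least*
$$\frac12\left(\frac{N^2}{2N-1}\right)^{k/3}\ \ge\ \frac12\binom mk^{1/30}.$$
2. *There are DP circuits for all $m$ and $k$, of size bounded by a polynomial in $m$, if and only if $\alpha$ is eventually constant.*

*Proof.* (1) Take $t_1=1$ and $J=[k]$. The graph $H$ is complete, so Proposition 15 applies with $\nu=k/3$. The second inequality follows from $N^2/(2N-1)\ge N^{2/5}$ and $\binom mk\le(e(N+1))^k\le N^{4k}$.

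(2) We gave the circuits for eventually constant weights above. Otherwise there are infinitely many descents. For any $r$, choose descents $t_1,\dots,t_r$ with $t_{i+1}\ge2t_i$. Then $t_1+\dots+t_i\le t_{i+1}-t_1$, so any two of their $2^r$ subset sums differ by at least $t_1$.

Let $J$ consist of these sums, each increased by $1$, and let $k=\max J+t_1-1$. Now $H$ contains the $r$-dimensional hypercube as a spanning subgraph, and $q=2^r$.

By the edge-isoperimetric inequality, at least $\min(|X|,q-|X|)$ hypercube edges leave any vertex set $X$. These edges form a bipartite graph of maximum degree at most $r$, so a $1/r$ fraction of them form a matching. Thus Proposition 15 applies with $\nu=2^r/(3r)$.

Keep $r$ fixed, put $m=k+q(N-1)$, and let $N$ grow. The size is $\Omega(m^{2^r/(3r)})$. Since $r$ was arbitrary, no polynomial bounds it. ∎

## 7 Some Extensions

**Three Voters.** The number two in Theorem 11 is also a computational boundary.

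**Proposition 17.** *With harmonic weights and voter-specific integer utilities, finding an optimal committee is strongly NP-hard for three voters.*

*Proof.* We reduce from Numerical 3-Dimensional Matching, which is strongly NP-complete (Garey and Johnson 1979). We are given three lists of $k$ integers from $[T]$, with total sum $kT$. We must group them into $k$ triples, each with one entry from each list and with sum $T$.

Create a candidate for each such triple of list positions. If there are fewer than $k$ candidates, the answer is no. For $i\in[3]$ and $\theta\in[T]$, let $R_{i,\theta}$ be the set of candidates whose $i$-th entry is at least $\theta$. Let $b_{i,\theta}$ be the number of entries of list $i$ that are at least $\theta$.

Voter $i$ assigns utility $\sum_{\theta\le s}(2b_{i,\theta}+1)$ to a candidate whose $i$-th entry is $s$, and breaks ties arbitrarily. The score of $W$ is

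$$\sum_{i,\theta}(2b_{i,\theta}+1)\,f(|W\cap R_{i,\theta}|).$$

For every committee, $\sum_{i,\theta}|W\cap R_{i,\theta}|=kT=\sum_{i,\theta}b_{i,\theta}$. Over the integers $j\ge0$, the function $(2b+1)f(j)-2j$ has its unique maximum at $j=b$.

So the score is at most $\sum_{i,\theta}(2b_{i,\theta}+1)f(b_{i,\theta})$, with equality exactly when $|W\cap R_{i,\theta}|=b_{i,\theta}$ for all $i$ and $\theta$. This says that the entries of the triples in $W$ are the three given lists, as multisets. Such a committee exists if and only if the answer is yes. ∎

**Weak Orders.** Theorems 11 and 12 need linear orders, which supply the chains of triangles. With approval ballots, every $0/1$ matrix is a profile.

**Dominated Candidates.** The linear program can have an integral optimum even when its polytope has fractional vertices. Avramidis et al. (2026) exploit this by shifting weight away from dominated candidates. Proposition 5 rules this out, for strictly decreasing weights and unrestricted utilities, when every candidate is ranked first by someone. Without that assumption, Theorem 11 describes integrality of the polytope only.

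**Other Algorithms.** Theorem 16 concerns the circuits defined in Section 6. It does not exclude combinatorial algorithms that subtract or branch, such as augmenting-path methods.

## 8 Conclusions

For linear orders, the integrality of Peters's program has exactly two sources, up to gluing: a circular axis, and an electorate of essentially two voters. On single-peaked approval profiles, the program solves every Thiele rule with non-increasing weights, whereas polynomial-size DP circuits solve only those with eventually constant weights. It would be interesting to know whether the matroid $\mathcal M(P)$ also governs the size of DP circuits on general profiles, for instance through its branch-width.
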